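# A NESTED CUTTING PLANE ALGORITHM FOR EQUILIBRIUM PROBLEMS THAT ARE QUASIMONOTONE UP TO CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cutting plane theorem of Raupp and Sosa (2006) for equilibrium problems requires a solution of the dual (Minty) problem. We give an algorithm that also covers bifunctions which are quasimonotone only up to a displacement $\mu\|x-y\|^2$. Such problems need not be quasimonotone or have a dual solution. Suppose the feasible set has diameter at most one, the bifunction is $L$-Lipschitz in its first argument, the oracle returns subgradients of norm at most $L$, and $\mu\le2^{-13}$. Then residual $\epsilon$ is reached with $(n\log(L/\epsilon))^{O(\log\log(L/\epsilon))}$ oracle calls. For every fixed $\mu\in\,]0,2^{-13}]$ and $\ln^2n\le\ln(L/\epsilon)\le n$, the exponent is optimal up to a constant factor, even among randomized algorithms. If a dual solution exists, the algorithm needs a number of calls polynomial in $n$ and $\log(L/\epsilon)$.

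**Keywords.** Equilibrium problems, cutting plane algorithm, generalized monotonicity, oracle complexity.

**Mathematics Subject Classification.** 90C33, 90C60, 65K15.

## 1. INTRODUCTION

We study the equilibrium problem

$$(EP)\qquad\text{find }\bar x\in K\ \text{ such that }\ f(\bar x,y)\ge0\quad\forall y\in K,\tag{1}$$

where $K\subset\mathbb R^n$ is nonempty, compact and convex, and $f:K\times K\to\mathbb R$ has three standard properties:

P1. $f$ vanishes on the diagonal;

P2. each function $f(x,\cdot)$ is convex and lower semicontinuous;

P3. each function $f(\cdot,y)$ is upper semicontinuous.

The variables are scaled so that $K$ has diameter at most $1$.

Problem (1) appears in Fan [8] and owes its name to Blum and Oettli [5]. It covers convex minimization, fixed points, Nash equilibria and variational inequalities, the last with $f(x,y)=F(x)^T(y-x)$. We call $x\in K$ an $\epsilon$-solution if $f(x,y)\ge-\epsilon$ for all $y\in K$. Information comes from an oracle that returns a subgradient $T(x)$ of $f(x,\cdot)$ at $x$, of norm at most $L$.

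Without further structure, exponentially many calls are needed already for fixed points [13]. The structure used by cutting plane methods is expressed through the sets

$$L_f(x)=\{y\in K:f(x,y)\le0\},\qquad S=\bigcap_{x\in K}L_f(x).\tag{2}$$

The points of $S$ are the dual, or Minty, solutions.

Raupp and Sosa [16] adapted the analytic center method of Goffin, Luo and Ye [11] to EP. They assume that $S\ne\emptyset$ and that $f(x,x^*)=0$ with $x^*\in S$ forces $x$ to solve EP. Their Theorem 4.7 states an iteration bound of order $n^2L^2/\epsilon^2$, up to logarithms. Their accuracy criterion asks for an approximate dual solution. This has no meaning when $S$ is empty, and it costs exponentially many calls if one only knows that $S\neq\emptyset$ [1, Prop. 1.15]. We therefore use the residual of (1) instead, as recent work does.

Bounds polynomial in $n$ and $\log(1/\epsilon)$ are classical for monotone problems; see Nemirovski, Onn and Rothblum [15]. Anagnostides, Farina, Sandholm and Zhang [1] obtained such a bound for Lipschitz variational inequalities with $S\ne\emptyset$. Soleymani, Farina and Jaillet [18] extended it to set-valued operators given by a resolvent oracle. Both papers also allow a weak Minty condition with a small parameter.

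Monotonicity and the Minty condition depend on the choice of coordinates. An arbitrarily small smooth change of variables can turn a monotone problem into one that is not quasimonotone and has $S=\emptyset$ (Example 4.2). Problems that are monotone or convex only in hidden coordinates have been studied with gradient-type methods [9, 17].

We say that $f$ is *quasimonotone up to curvature* $\mu\ge0$ if

$$\min\{\operatorname{dist}(y,L_f(x)),\ \operatorname{dist}(x,L_f(y))\}\le\mu\|x-y\|^2\qquad\forall x,y\in K.\tag{3}$$

For $\mu=0$ this is quasimonotonicity. The defect in (3) is a distance, in the spirit of Federer's sets of positive reach [10]. This distinguishes it from the additive relaxation in [4], which every Lipschitz operator satisfies with a suitable constant.

When $f$ is $L$-Lipschitz in its first argument, we prove the following.

- a) Under (3) with $\mu\le2^{-13}$, an $\epsilon$-solution is found with at most $2(100\,n\ln(L/\epsilon))^{11+\log_2\kappa}$ calls, where $\kappa=\max\{1,\ln(L/\epsilon)/\ln(1/\mu)\}$. Larger $\mu$ is handled with an extra factor exponential in $n$ and independent of $\epsilon$ (Theorem 4.5).
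- b) For fixed $\mu\in\,]0,2^{-13}]$ and $\ln^2n\le\ln(L/\epsilon)\le n$, the worst-case number of calls is $n^{\Theta(\log\log(L/\epsilon))}$, for deterministic and for randomized algorithms (Corollary 5.5).

By b), our class lies in no class that can be solved with polynomially many calls to $T$, such as that of [1]. We know of no earlier quasi-polynomial bound for it.

If $S\ne\emptyset$, our algorithm stops in its first stage, after $O(n^2\log^2(L/\epsilon))$ calls. This stage does not use the second assumption of [16], and it gives a guarantee even without continuity. It mainly combines known ideas: cuts taken after a descent step [1], an inner cutting plane search for that step [7], and an existence argument of Aussel and Hadjisavvas [3]. Our contribution is the case $\mu>0$.

The difficulty is that a short descent step gives a shallow cut, whereas on a ball of radius $\rho$ only cuts deeper than about $\mu\rho^2$ are informative. We show that a cut of depth comparable to $\rho$ can be obtained from $O(n\log(L/\epsilon))$ cuts of depth roughly $\mu\rho^2$. This recursion plays the role of the resolvent oracle of [18]. The scale is roughly squared at each level, so about $\log_2\log(L/\epsilon)$ levels suffice.

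Section 2 collects two facts on affine functions. Section 3 treats cuts and approximate solutions of EP. Section 4 contains the algorithm and its analysis, Section 5 the lower bound, and Section 6 some closing remarks.

### 1.1. NOTATIONS

The norm is Euclidean, $B(x,\rho)$ is a closed ball, $\operatorname{conv}$ denotes the convex hull, and $s_+=\max\{s,0\}$. The *slope* of an affine function is the norm of its gradient.

## 2. CENTERS AND AFFINE FUNCTIONS

We use Grünbaum's theorem [12]: a closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, with diameter at most $\Delta$. Volumes and centroids are taken in its affine hull. For $0<\nu<1$ put $N(\nu)=\lceil3n\ln(1/\nu)\rceil$.

A *sweep of $C$ with tolerance $\nu$* starts from $C_1=C$. For $i=1,\dots,N(\nu)$ it proposes the centroid $y^i$ of $C_i$, receives an affine function $\ell_i$ of slope at most $1$, and sets
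$$C_{i+1}=\{u\in C_i:\ell_i(u)\le\ell_i(y^i)\}.$$
The first lemma is standard; compare [15].

**Lemma 2.1.** *After a complete sweep, for each $u\in C$ there is an $i$ with $\ell_i(u)\ge\ell_i(y^i)-\nu\Delta$.*

*Proof.* This is clear if some $\ell_i$ is constant on $C$. Otherwise the last set has volume at most $(1-1/e)^{N(\nu)}\operatorname{vol}C<\nu^n\operatorname{vol}C$. If the claim failed at $u$, that set would contain $u+\nu(C-u)$, whose volume is at least $\nu^n\operatorname{vol}C$. $\square$

**Lemma 2.2.** *Let $z^1,\dots,z^r$ be points and $\ell_1,\dots,\ell_r$ affine functions with $\max_i\ell_i\ge\gamma$ on $\operatorname{conv}\{z^1,\dots,z^r\}$. By solving at most $r$ matrix games one finds a nonempty index set $I$ and a point $p\in\operatorname{conv}\{z^i:i\in I\}$ with $\ell_i(p)\ge\gamma$ for all $i\in I$.*

*Proof.* For nonempty $I$, the minimax theorem gives
$$\operatorname{val}(I):=\min_{p\in\operatorname{conv}\{z^j:j\in I\}}\max_{i\in I}\ell_i(p)=\max_\pi\min_{j\in I}\sum_{i\in I}\pi_i\ell_i(z^j),$$
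where $\pi$ ranges over the probability vectors on $I$. Start with the full index set, whose value is at least $\gamma$, and compute an optimal $\pi$. If its support is smaller than $I$, replace $I$ by that support and repeat. The right-hand formula shows that the value does not decrease.

Eventually $\pi$ has full support. An optimal $p$ then satisfies $\ell_i(p)\le\operatorname{val}(I)$ for all $i\in I$ and $\sum\pi_i\ell_i(p)\ge\operatorname{val}(I)$. Hence $\ell_i(p)=\operatorname{val}(I)\ge\gamma$ for all $i\in I$. $\square$

## 3. EQUILIBRIUM PROBLEM

By P1 and P2, the set $L_f(z)$ is closed and convex and contains $z$. A *cut* is a pair $(z,\ell)$ in which $z\in K$ and $\ell$ is an affine function of slope at most $1$ that is nonpositive on $L_f(z)$. Every cut satisfies

$$\ell(u)\le\operatorname{dist}(u,L_f(z))\le\|u-z\|\qquad\forall u\in K.\tag{4}$$

The algorithm uses (3) only through the next lemma, a quantitative form of the argument in [3].

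**Lemma 3.1.** *Assume (3). Let $(z^i,\ell_i)$, $i\in I$, be finitely many cuts, and let $p\in\operatorname{conv}\{z^i:i\in I\}$ satisfy $\ell_i(p)\ge\gamma$ for all $i\in I$. Then every cut $(c,\ell)$ with $\|c-p\|\le\gamma/2$ satisfies*
$$\ell(p)\le\mu\max_{i\in I}\|z^i-c\|^2.$$

*Proof.* Choose $i\in I$ with $\ell(z^i)\ge\ell(p)$. By (4), $\operatorname{dist}(z^i,L_f(c))\ge\ell(p)$ and
$$\operatorname{dist}(c,L_f(z^i))\ge\ell_i(c)\ge\gamma/2\ge\|c-p\|\ge\ell(p).$$
Now apply (3) to $z^i$ and $c$. $\square$

The following lemma helps to verify (3).

**Lemma 3.2.** *Let $K=B(0,1/2)$ and $f(x,y)=F(x)^T(y-x)$. If $\|a\|\le1/4$, $b\in K$, $s\ge0$ and $F(a)^T(b-a)\le s\|F(a)\|$, then $\operatorname{dist}(b,L_f(a))\le4s$.*

*Proof.* We may suppose $F(a)\ne0$. Put $b'=b-sF(a)/\|F(a)\|$ and $b''=(b'+4sa)/(1+4s)$. Then $F(a)^T(b''-a)\le0$ and $\|b''\|\le(1/2+2s)/(1+4s)=1/2$, so $b''\in L_f(a)$. Moreover $\|b''-b\|\le s+4s\|a-b\|\le4s$. $\square$

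For discontinuous bifunctions we use the analogue of Goldstein stationarity (see [7]).

**Definition 3.3.** A point $x\in K$ is a *$(\delta,\epsilon)$-solution* if for each $y\in K$ there is $z\in K\cap B(x,\delta)$ with $f(z,y)\ge-\epsilon$.

By P3, every cluster point of $(\delta_i,\epsilon_i)$-solutions with $\delta_i,\epsilon_i\to0$ solves EP. If $f$ is $L$-Lipschitz in its first argument, a $(\delta,\epsilon)$-solution is an $(\epsilon+L\delta)$-solution.

## 4. ALGORITHM

The set $K$ is known, and we count calls to $T$. We always assume B1 below, and we state when B2 and B3 are used.

- B1. For $x\in K$ an oracle returns $T(x)$ with $\|T(x)\|\le L$ and $f(x,y)\ge T(x)^T(y-x)$ for all $y\in K$.
- B2. $|f(x,y)-f(x',y)|\le L\|x-x'\|$ for all $x,x',y\in K$.
- B3. Condition (3) holds with a known $\mu$.

First we show that B3 holds for quasimonotone problems written in distorted coordinates. The algorithm does not need to know the distortion.

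**Lemma 4.1.** *Let $K=B(0,1/2)$ and let $M:K\to\mathbb R^n$ be quasimonotone. Let $\chi:K\to K$ have a $\Lambda$-Lipschitz invertible Jacobian with $\|D\chi(x)^{-1}\|\le\beta$, and let $\chi(x)=x$ for $\|x\|\ge1/4$. Put $F(x)=D\chi(x)^TM(\chi(x))$. Then $f(x,y)=F(x)^T(y-x)$ satisfies (3) with $\mu=2\beta\Lambda$.*

*Proof.* Take $a,b\in K$. After exchanging them if necessary, $M(\chi(a))^T(\chi(b)-\chi(a))\le0$. The point $b'=a+D\chi(a)^{-1}(\chi(b)-\chi(a))$ therefore satisfies
$$F(a)^T(b'-a)\le0,\qquad\|b'-b\|\le s:=\tfrac12\beta\Lambda\|b-a\|^2.$$
If $\|a\|>1/4$, then $b'=\chi(b)\in L_f(a)$. Otherwise Lemma 3.2 applies. $\square$

**Example 4.2.** In the plane let $M(x)=Jx$, where $J$ is the rotation by a right angle. This operator is monotone. Let $\chi$ rotate $x$ by the angle $\eta\psi(\|x\|)$, where $\eta>0$ and $\psi\not\equiv0$ is smooth with compact support in $]0,1/4[$. Then
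$$F(x)=Jx+\eta\|x\|\psi'(\|x\|)\,x,$$
and (3) holds with $\mu=O(\eta)$ as $\eta\to0$. Choose $a$ with $\psi'(\|a\|)<0$. For every $u\in K$,
$$f(a,u)+f(-a,u)=f(a,-a)=f(-a,a)=-2F(a)^Ta>0.$$
So for every $\eta>0$ the set $S$ is empty and $f$ is not quasimonotone.

Dividing $f$, $T$ and $\epsilon$ by $L$ leaves (3) unchanged. **In the procedures and proofs of this section we take $L=1$ and $0<\epsilon\le1/2$.**

In the first two procedures, $C\subset K$ is nonempty, compact and convex with diameter at most $\Delta$, and $t,\nu\in\,]0,1[$.

**Procedure Probe$(C,\Delta,y,t,\nu)$**, for $y\in C$.

1. Sweep $C$ with tolerance $\nu/2$. At a proposed point $w$, put $z=y+t(w-y)$ and $\ell(u)=T(z)^T(u-z)$. If $T(z)^T(y-w)\ge\nu\Delta/2$, return the cut $(z,\ell)$. Otherwise pass $\ell$ to the sweep.
2. If the sweep is completed, return the *model* $(y,m)$, where $m$ is the maximum of the functions passed.

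**Procedure Flat$(C,\Delta,t,\nu)$.**

1. Sweep $C$ with tolerance $t\nu/4$. At a proposed point $y$, run Probe$(C,\Delta,y,t,\nu)$. If it gives a model, return that model. If it gives a cut, pass its function to the sweep.
2. If the sweep is completed, apply Lemma 2.2 to the collected cuts with $\gamma=t\nu\Delta/4$, obtaining $p$. Run Probe$(C,\Delta,p,t\nu/8,\nu)$. If it gives a model, return that model. Otherwise *fail*.

For the third procedure, replace $\mu$ by $\max\{\mu,\epsilon^{13}\}$, which preserves (3), and define

$$\rho_0=\min\{8,2^{-10}/\mu\},\quad\alpha_j=2^{j+8}\mu\rho_j,\quad\rho_{j+1}=\alpha_j\rho_j,\quad\theta_j=\tfrac34-2^{-j-1}.\tag{5}$$

Then $\alpha_0=\min\{2^{11}\mu,1/4\}$ and $\alpha_{j+1}=2\alpha_j^2$, so that

$$2\alpha_j=(2\alpha_0)^{2^j}.\tag{6}$$

Let $d$ be the least integer $d\ge1$ with $2\alpha_d\le\epsilon^{12}$. Below, "stop" ends the entire algorithm.

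**Procedure Deep$_j(x,\rho)$**, for $x\in K$ and $0<\rho\le\rho_j$. Put $C=K\cap B(x,\rho)$.

*Case $j=d$.*

1. Run Flat$(C,2\rho,\epsilon/16,\epsilon/16)$, obtaining $(y,m)$. Put $\tilde m=m-\epsilon\rho/8$.
2. If $\min_K\tilde m\ge-\epsilon$, stop with output $y$.
3. Otherwise let $\hat x$ be the projection of $x$ onto $\{u\in K:\tilde m(u)\le0\}$. Return $(y,\ell)$, where $\ell(u)=(x-\hat x)^T(u-\hat x)/\|x-\hat x\|$.

*Case $j<d$.*

1. Sweep $C$ with tolerance $2^{-j-4}\alpha_j$. At a proposed point $y$, run Deep$_{j+1}((1-\alpha_j)y+\alpha_jx,\ \alpha_j\rho)$, obtaining $(z,\ell)$. If $\ell(x)\ge\theta_j\rho$, return $(z,\ell)$. Otherwise pass $\ell$ to the sweep.
2. If the sweep is completed, apply Lemma 2.2 to the collected cuts with $\gamma=2^{-j-3}\alpha_j\rho$, obtaining $p$. Run Deep$_{j+1}(p,\gamma/2)$.

**Algorithm**

**Step 1:** (Initialization) Take $\epsilon$, $\delta\in\,]0,\epsilon/2]$ and $\mu$.

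**Step 2:** (Flat stage) Run Flat$(K,1,\delta,\epsilon/2)$. If it returns $(y,m)$, stop with output $y$.

**Step 3:** (Small curvature) If $\mu\le2^{-13}$, run Deep$_0(x,8)$ at any $x\in K$.

**Step 4:** (Large curvature) If $\mu>2^{-13}$, put $s=\rho_0/8$. Take a maximal set $G\subset K$ with pairwise distances at least $s$. For each $x\in G$ run Deep$_0(x,\rho_0)$, obtaining $(z^x,\ell_x)$. Find a fixed point $p\in K$ of
$$u\mapsto\frac{\sum_{x\in G}(s-\|u-x\|)_+\,z^x}{\sum_{x\in G}(s-\|u-x\|)_+},$$
and run Deep$_0(p,s/2)$.

**End**

The next two lemmas justify the procedures.

**Lemma 4.3.** *Flat makes at most $(N(t\nu/4)+1)N(\nu/2)$ calls. Moreover:*

- a) *A returned model $(y,m)$ satisfies $y\in C$ and $m\ge-\nu\Delta$ on $C$. There are finitely many points $z^i\in C\cap B(y,t\Delta)$ with $m\le\max_if(z^i,\cdot)$ on $K$.*
- b) *Flat does not fail if $S\cap C\ne\emptyset$, or if (3) holds with $\mu\Delta<t\nu^2/16$.*

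*Proof.* The count is immediate. In Probe, each $z$ lies in $C\cap B(y,t\Delta)$, and $\ell\le f(z,\cdot)$ by B1. So $(z,\ell)$ is a cut. A returned cut has
$$\ell(y)=tT(z)^T(y-w)\ge t\nu\Delta/2.\tag{7}$$
A function passed to the sweep of Probe has $\ell(w)=(1-t)T(z)^T(w-y)\ge-\nu\Delta/2$. Lemma 2.1 now gives a).

If the sweep of Flat is completed, (7) and Lemma 2.1 give $\max_i\ell_i\ge t\nu\Delta/4=\gamma$ on $C$. Thus Lemma 2.2 applies. Also $S\cap C=\emptyset$, because every cut is nonpositive on $S$. If the last Probe returns a cut $(c,\ell)$, then $c\in C$, $\|c-p\|\le\gamma/2$ and $\ell(p)\ge t\nu^2\Delta/16$. Under (3), Lemma 3.1 then yields $t\nu^2/16\le\mu\Delta$. This proves b). $\square$

**Lemma 4.4.** *Assume B2 and B3. Then Deep$_j(x,\rho)$ either stops the algorithm with an $\epsilon$-solution, or returns a cut $(z,\ell)$ with*
$$\|z-x\|\le\rho\quad\text{and}\quad\ell(x)\ge\theta_j\rho.$$

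*Proof.* We use downward induction on $j$.

Let $j=d$. We have $\mu\rho\le2^{-d-8}\alpha_d\le2^{-10}\epsilon^{12}<2^{-17}\epsilon^3$, so Flat does not fail. Lemma 4.3 a) and B2 give
$$\tilde m\le f(y,\cdot)\ \text{ on }K,\qquad\tilde m\ge-\epsilon\rho/4\ \text{ on }C.\tag{8}$$
Hence an output is an $\epsilon$-solution.

If there is no output, choose $\hat u\in K$ with $\tilde m(\hat u)<-\epsilon$. By (8), the closed convex set $P=\{u\in K:\tilde m(u)\le0\}$ contains $L_f(y)$. Suppose that $w\in P$ and $\|w-x\|<3\rho/4$. Since $\rho\le\rho_1\le2$, the point $w'=w+(\rho/4)(\hat u-w)$ belongs to $C$. Convexity gives $\tilde m(w')<-\epsilon\rho/4$, contrary to (8). Therefore $\operatorname{dist}(x,P)\ge3\rho/4$. The returned function is nonpositive on $P$, and $\ell(x)=\operatorname{dist}(x,P)\ge\theta_d\rho$.

Now let $j<d$, and suppose that no inner call stops the algorithm. For a proposed point $y$, write $y'=(1-\alpha_j)y+\alpha_jx$. The inner call returns a cut with
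$$\|z-x\|\le\|z-y'\|+\|y'-x\|\le\alpha_j\rho+(1-\alpha_j)\rho=\rho.$$
So $z\in C$, and a cut returned during the sweep has the required properties. For a cut passed to the sweep,
$$(1-\alpha_j)\ell(y)=\ell(y')-\alpha_j\ell(x)\ge(\theta_{j+1}-\theta_j)\alpha_j\rho=2\gamma.$$

Suppose the sweep is completed. Lemma 2.1 with $\Delta=2\rho$ gives $\max_i\ell_i\ge\gamma$ on $C$. All the points $z^i$ lie in $C$, so Lemma 2.2 applies and $p\in C$. Since $\gamma/2\le\rho_{j+1}$ and $\theta_{j+1}\ge1/2$, the last call returns a cut $(c,\ell)$ with $\|c-p\|\le\gamma/2$ and $\ell(p)\ge\gamma/4$. By Lemma 3.1 and (5),
$$\gamma/4\le\mu(2\rho+\gamma/2)^2<8\mu\rho_j\rho=2^{-j-5}\alpha_j\rho=\gamma/4.$$
This contradiction shows that a cut is returned during the sweep. $\square$

We state the main theorem for general $L$.

**Theorem 4.5.** *Assume B1, let $0<\epsilon\le L/2$, and put $Q=100\,n\ln(L/\epsilon)$.*

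1. *Suppose that $S\ne\emptyset$ or that $f$ is quasimonotone. For $0<\delta\le\epsilon/(2L)$, the algorithm stops in Step 2 with a $(\delta,\epsilon/2)$-solution after $O(n^2\ln(L/\epsilon)\ln(1/\delta))$ calls. Under B2 this is an $\epsilon$-solution.*
2. *Suppose that B2 and B3 hold with $0<\mu\le2^{-13}$. With $\delta=\epsilon/(2L)$, the algorithm outputs an $\epsilon$-solution after at most*
$$2\,Q^{\,11+\log_2\kappa}\ \text{ calls},\qquad\kappa=\max\Big\{1,\frac{\ln(L/\epsilon)}{\ln(1/\mu)}\Big\}.$$
3. *Suppose that B2 and B3 hold with $\mu>2^{-13}$. With the same $\delta$, it outputs an $\epsilon$-solution after at most $3(1+2^{14}\mu)^nQ^{\,11+\log_2\log_2(L/\epsilon)}$ calls.*

*Proof.* Take $L=1$.

(1) This is Lemma 4.3 with $C=K$. The same lemma shows that, under B2, any output of Step 2 is an $\epsilon$-solution.

Before proving (2) and (3), we count the calls of Deep$_0$. For $j<d$ we have $2\alpha_j\ge\epsilon^{13}$. For $j=0$ this follows from the replacement of $\mu$, and for $j\geq1$ from the minimality of $d$. Also $2^{-j}\ge2\alpha_j$ by (6). Hence
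$$2^{-j-4}\alpha_j\ge2^{-5}(2\alpha_j)^2\ge\epsilon^{31}.$$
The sweep tolerances in Deep$_d$ and in Step 2 are also at least $\epsilon^{31}$. Since $N(\epsilon^{31})+1\le Q$, Step 2 makes at most $Q^2$ calls and Deep$_0$ makes at most $Q^{d+2}$.

(2) A cut returned by Deep$_0(x,8)$ would have $\ell(x)\ge2$. This contradicts (4), as $K$ has diameter at most $1$. By Lemma 4.4 the algorithm therefore stops with an $\epsilon$-solution.

Since $\mu\le2^{-13}$, we have $2\alpha_0=2^{12}\mu\le\mu^{1/13}$. The replacement of $\mu$ does not change $\kappa$. By (6), $2\alpha_j\le\epsilon^{12}$ as soon as $2^j\ge156\kappa$. Thus $d\le9+\log_2\kappa$.

(3) Here $2\alpha_0=1/2$, so $d\le5+\log_2\log_2(1/\epsilon)$. A comparison of volumes gives $|G|\le(1+2/s)^n=(1+2^{14}\mu)^n$.

Suppose that no call stops the algorithm. By maximality of $G$, the map in Step 4 is a well defined continuous map of $K$ into itself. So $p$ exists by Brouwer's theorem. It is a convex combination of points $z^x$ with $\|p-x\|<s$, and for these $\ell_x(p)\ge\rho_0/4-s=s$. The last call returns a cut $(c,\ell)$ with $\|c-p\|\le s/2$ and $\ell(p)\ge s/8$. The same points $z^x$ lie within $2\rho_0$ of $c$. Lemma 3.1 gives $\rho_0/64\le4\mu\rho_0^2=\rho_0/256$, a contradiction. $\square$

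## 5. LOWER BOUND

We now show that the growth of the exponent cannot be avoided. The construction uses Nemirovski's maximum of hidden linear forms [14] and the random-direction technique of [6]. These are nested in a tree so that, before seeing one form, an algorithm must solve a fresh problem at the next smaller scale.

Fix $0<\mu\le1$ and integers
$$d\ge1,\qquad k\ge\max\{100,2d+3\},\qquad n\ge k^{11}.\tag{9}$$
Let $K=B(0,1/2)$ and put
$$R=k^4,\qquad\zeta=\mu k^{-11},\qquad\sigma_j=\zeta^{2^j-1},$$
so that $\sigma_j=\zeta\sigma_{j-1}^2$. Split $x=(x_1,\dots,x_d)$ into blocks of dimension at least $k^{10}$, and write $\xi_j=x_j/\sigma_j$.

A *node of level $j$* is a sequence $\omega=(i_1,\dots,i_j)\in\{1,\dots,k\}^j$, where $1\le j\le d$. Its *ancestors* are its prefixes $\omega|l$ of length $1\le l<j$. *Siblings* differ only in the last entry, and the *elder* has the smaller entry.

List the nodes as $\omega_1,\dots,\omega_H$ in post-order: subtrees are taken from elder to younger, and each node follows its descendants. Then $k^d\le H\le2k^d$ and $\omega_H=(k)$.

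Attach to each node $\omega$ a unit vector $v_\omega$ in the block of its level. For a node $\tau$ and an integer $j$, define
$$P^j_\tau(\xi)=(\|\xi\|-2R-j)_+^2+(-v_\tau^T\xi-j)_+^2+\sum_{\tau'}(v_{\tau'}^T\xi+k-j)_+^2,$$
where $\tau'$ runs over the elder siblings of $\tau$. For $1\le j\le d$ and $\omega=(i_1,\dots,i_j)$, put
$$u_j(x)=2\sqrt{1+\|\xi_j\|^2}-R,\qquad u_\omega(x)=k(2k-i_j)+v_\omega^T\xi_j-3R\sum_{l<j}P^j_{\omega|l}(\xi_l).$$

The *pieces of level $j$* are $R^ju_j$ and the functions $R^ju_\omega$. We add the zero function as one more piece. Let $\mathbf q(x)$ be the vector of all pieces, and let $\lambda(x)$ be its projection onto the probability simplex. Define
$$F(x)=\sum_q\lambda_q(x)\nabla q(x),\qquad f(x,y)=F(x)^T(y-x).$$
Thus $F=\nabla h$, where $h(x)=\max_\lambda\{\lambda^T\mathbf q(x)-\|\lambda\|^2/2\}$ and the maximum is over the simplex.

The weights have the form $\lambda_q=(q-\vartheta)_+$, with a threshold $\vartheta(x)\ge\max_qq(x)-1$. A piece, or its node, is *active* at $x$ if its weight is positive. An active piece is therefore within $1$ of the largest piece.

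**Lemma 5.1.** *Let $\omega$ be a node of level $j$ with $u_\omega(x)\ge\max\{0,u_j(x)\}-1$, as holds when $\omega$ is active. Then $\|\xi_j\|\le2R$ and $u_\omega(x)\le3R$. For each ancestor $\tau=\omega|l$ and each elder sibling $\tau'$ of $\tau$,*
$$\|\xi_l\|\le2R+j+1,\qquad v_\tau^T\xi_l\ge-j-1,\qquad v_{\tau'}^T\xi_l\le j+1-k.\tag{10}$$
*If $\omega$ is active, then $\|x\|\le1/4$ and every other active node of level $j$ is a sibling of $\omega$.*

*Proof.* From $2k^2+\|\xi_j\|\ge u_\omega\ge2\|\xi_j\|-R-1$ we get $\|\xi_j\|\le2R$, and so $u_\omega\le3R$. From $u_\omega\ge-1$ we get $3R\sum_lP^j_{\omega|l}\le2k^2+2R+1\le3R$. Each squared term is thus at most $1$, which gives (10).

Let $\omega$ be active. For $l>j$ we have $R^lu_l\le3R^{j+1}+1$, so $\|\xi_l\|\le3R$. This bound therefore holds in every block, and $\|x\|\le3Rd\zeta\le1/4$.

Suppose two active nodes of level $j$ have different parents. At the first level $l$ where their ancestors differ, let $\tau$ be the elder of the two ancestors. Then (10) gives $-j-1\le v_\tau^T\xi_l\le j+1-k$, contrary to $k\ge2d+3$. $\square$

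For the next lemma we assume that
$$|v_\omega^Tv_{\omega'}|\le1/(3R)\quad\text{for all distinct siblings }\omega,\omega'.\tag{11}$$
Let $W_j(x)$ be $R^j/\sigma_j$ times the total weight of the pieces of level $j$, and let $W=\sum_jW_j$.

**Lemma 5.2.** *Under (11):*

- a) *$\|F\|\ge W/k^4$ on $K$;*
- b) *$f$ satisfies (3);*
- c) *$f$ satisfies B1 and B2 with $T=F$ and $L=\zeta^{-2^{d+3}}$.*

*Proof.* a) Let $G_j$ be the contribution of the pieces of level $j$ to block $j$ of $F$. We claim that $\|G_j\|\ge W_j/k^3$.

Suppose first that no node of level $j$ is active. Then either $W_j=0$, or $u_j\ge-1$ and hence $\|\nabla_{\xi_j}u_j\|\ge1$. The claim follows.

Otherwise let $\xi^\circ=-6k^2\sum v_\omega$, where the sum is over the family of $k$ siblings that contains the active nodes of level $j$. By (11), $v_\omega^T\xi^\circ\le-3k^2$ for each of them. Also $\|\xi^\circ\|\le6k^3$. Keep the other blocks fixed. The function $u_j$ or $u_\omega$ of each active piece of level $j$ is convex in $\xi_j$. It is at least $-1$ at $\xi_j$ and at most $-k^2$ at $\xi^\circ$. Therefore
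$$G_j^T(\xi_j-\xi^\circ)\ge(k^2-1)W_j.$$
The claim follows because $\|\xi_j-\xi^\circ\|\le3R$.

The remaining contributions to block $j$ come from nodes of levels $l>j$. By (10), each penalty of an active node has a gradient of norm at most $2(k+1)$. Since $6R(k+1)\le k^6$, level $l$ contributes at most $k^6W_l\sigma_l/\sigma_{l-1}\le W_l/k^5$. Choosing $j$ with $W_j$ largest, we obtain
$$\|F\|\ge W_j(k^{-3}-dk^{-5})\ge W/(2dk^3)\ge W/k^4.$$

b) Let $a,b\in K$, ordered so that $h(b)\le h(a)$. Using $\lambda(a)$ in the maximum that defines $h(b)$ gives
$$\sum_q\lambda_q(a)\,(q(b)-q(a))\le0.\tag{12}$$
The functions $u_j$ are convex. So if no node is active at $a$, then (12) gives $b\in L_f(a)$.

Otherwise $\|a\|\le1/4$. The pieces of nodes of level $1$ are affine. Each term of a penalty is a squared distance to a convex set, and so has a $2$-Lipschitz gradient. For a node of level $j\ge2$, the gradient of its piece thus has Lipschitz constant at most $k^6R^j/\sigma_{j-1}^2=k^6\zeta R^j/\sigma_j$. By (12) and a),
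$$F(a)^T(b-a)\le k^6\zeta\,W(a)\|b-a\|^2\le\frac\mu k\|F(a)\|\,\|b-a\|^2.$$
Lemma 3.2 now gives (3).

c) There are at most $k^{d+1}$ pieces. Each has a gradient with Lipschitz constant at most $k^{4d+6}\sigma_d^{-2}$ and with norm at most $R^d(1+6dk^6)/\sigma_d$ at the origin. So $A=k^{4d+9}\sigma_d^{-2}$ bounds both the norms and the Lipschitz constants of these gradients on $K$.

Projection is nonexpansive. Hence $\|F\|\le A$, and $F$ is $(A+k^{d+1}A^2)$-Lipschitz. It follows that B1 and B2 hold with the constant
$$3k^{d+1}A^2\le k^{9d+20}\sigma_d^{-4}\le\zeta^{-(d+2)}\zeta^{-2^{d+2}}\le\zeta^{-2^{d+3}}.\qquad\square$$

Call $x$ *$t$-blind* if $|v_\omega^T\xi_j|\le\|\xi_j\|/(3R)$ for each $\omega\in\{\omega_t,\dots,\omega_H\}$, where $j$ is the level of $\omega$.

Define $F^t$ in the same way as $F$, after two deletions. First delete the pieces of all nodes after $\omega_t$. Then, in the remaining pieces, delete the terms $(-v_\tau^T\xi-j)_+^2$ with $\tau$ after $\omega_t$. The elder siblings of the ancestors of a node precede that node. So $F^t$ depends only on $v_{\omega_1},\dots,v_{\omega_t}$.

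**Lemma 5.3.** *If $x\in K$ is $t$-blind, then $F(x)=F^t(x)$. If (11) holds and $x$ is $H$-blind, then $x$ is not a $1$-solution.*

*Proof.* We first show that no node after $\omega_t$ is active. Suppose that such a node $\omega$, of level $j$, is active. Lemma 5.1 and blindness give $|v_\omega^T\xi_j|\le1$. Siblings have the same penalty. So for each elder sibling $\omega'$, the inequality $u_{\omega'}\le u_\omega+1$ gives
$$v_{\omega'}^T\xi_j\le2-k.\tag{13}$$

By (10) and (13), every elder sibling of $\omega$ or of an ancestor of $\omega$ violates the inequality defining blindness. These nodes, and their descendants, therefore precede $\omega_t$. The only other nodes before $\omega$ are its own descendants. Thus $\omega_t$ is a descendant of $\omega$. In particular $j<d$, and the last child $\omega^+=(\omega,k)$ equals or follows $\omega_t$.

The penalty in $u_{\omega^+}$ vanishes at $x$. This follows from (10), (13), $\|\xi_j\|\le2R$ and $|v_\omega^T\xi_j|\le1$. If $\|\xi_{j+1}\|\le3R$, blindness gives $u_{\omega^+}\ge k^2-1$. Otherwise $u_{j+1}\ge5R$. In both cases some piece is at least
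$$R^{j+1}(k^2-1)>3R^{j+1}+1\ge R^ju_\omega+1.$$
This contradicts the activity of $\omega$.

Next consider a retained node. If its deleted terms vanish at $x$, then its value and gradient are unchanged. Otherwise blindness forces $\|\xi_l\|>3R$ in the block of one of its ancestors. The proof of the first inequality in (10) applies with or without the deleted terms. So both versions of $u_\omega(x)$ are below $\max\{0,u_j(x)\}-1$, and both versions of the piece are below $\vartheta(x)$. The threshold, the weights and the active gradients are therefore the same for $F$ and $F^t$ at $x$.

Finally let $x$ be $H$-blind. Then $u_{(k)}\ge k^2-1$ or $u_1\ge5R$, so the zero piece is inactive. Hence $W\ge R/\sigma_1$, and Lemma 5.2 a) gives $\|F(x)\|\ge1/\zeta>4$. If some node is active, then $\|x\|\le1/4$. If none is, then $F(x)^Tx\ge0$. In both cases
$$\min_{y\in K}f(x,y)=-\tfrac12\|F(x)\|-F(x)^Tx\le-\tfrac14\|F(x)\|<-1.\qquad\square$$

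**Theorem 5.4.** *Let $0<\mu\le1$, assume (9), and let $L/\epsilon\ge(k^{11}/\mu)^{2^{d+3}}$. For every randomized algorithm that makes fewer than $k^d$ calls, there is a variational inequality on $B(0,1/2)\subset\mathbb R^n$ satisfying B1–B3 on which the algorithm outputs an $\epsilon$-solution with probability less than $1/2$.*

*Proof.* We use the bifunction $\epsilon f$. Under (11) it satisfies B1–B3 by Lemma 5.2, and its $\epsilon$-solutions are the $1$-solutions of $f$.

Choose the $v_\omega$ independently, with independent uniform entries $\pm r^{-1/2}$, where $r\ge k^{10}$ is the dimension of the block. For a fixed $\xi$, Hoeffding's inequality gives
$$\Pr\{|v_\omega^T\xi|>\|\xi\|/(3R)\}\le2e^{-r/(18R^2)}\le2e^{-k^2/18}.$$

Fix the random choices of the algorithm. By adding idle calls, we may assume that it queries $x^1,\dots,x^{H-1}$ and outputs $x^H$. Consider the simulated run in which call $t$ is answered by $\epsilon F^t(x^t)$. In this run $x^t$ is independent of $v_{\omega_t},\dots,v_{\omega_H}$. A union bound over at most $H^2$ events shows that (11) holds and every $x^t$ is $t$-blind, except with probability at most
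$$8k^{2d}e^{-k^2/18}\le8e^{k\ln k-k^2/18}<1/4.$$

Outside this exceptional event, Lemma 5.3 shows by induction that the simulated run is the true run. It also shows that the output is not an $\epsilon$-solution. Now average over the random choices of the algorithm. Conditionally on (11), the probability of success is less than $1/3$. So it is less than $1/3$ on some instance satisfying (11). $\square$

**Corollary 5.5.** *Fix $\mu\in\,]0,2^{-13}]$. For $n$ large and $\ln^2n\le\ln(L/\epsilon)\le n$, the worst-case number of calls needed to find an $\epsilon$-solution under B1–B3 is $n^{\Theta(\log\log(L/\epsilon))}$. This holds for deterministic algorithms and for randomized algorithms that succeed with probability at least $1/2$.*

*Proof.* The upper bound follows from Theorem 4.5 (2), since $Q\le100n^2$ and $\kappa\le\ln(L/\epsilon)$. For the lower bound, apply Theorem 5.4 with
$$k=\lfloor n^{1/11}\rfloor,\qquad d=\Big\lfloor\log_2\frac{\ln(L/\epsilon)}{\ln(n/\mu)}\Big\rfloor-3.$$
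For $n\ge1/\mu$ we have $\frac12\log_2\ln(L/\epsilon)-5\le d\le\log_2n$. Hence (9) holds for large $n$, and $k^d=n^{\Omega(\log\log(L/\epsilon))}$. $\square$

## 6. FINAL COMMENTS

For Lipschitz equilibrium problems, cutting planes remain effective under a fixed small curvature, even when dual solutions and quasimonotonicity are both lost. The cost is quasi-polynomial, and necessarily so: at accuracy $\epsilon=2^{-n}L$ it is $n^{\Theta(\log n)}$. Theorem 4.5 (2) gives a polynomial bound whenever $\mu\le\min\{2^{-13},(\epsilon/L)^c\}$ for a fixed $c>0$.

Our bounds concern oracle calls, and we have not analyzed arithmetic or bit complexity. Centroids enter only through Lemma 2.1, and the volumetric or analytic center schemes of [2, 19] are the natural substitutes in an implementation. The threshold $2^{-13}$ and the constants in the exponents have not been optimized. We leave open whether the exponential factor in Theorem 4.5 (3) is needed for large $\mu$.
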